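# A DIRECT PROOF OF THE EXTENDED FARKAS LEMMA IN CONVEX INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dinh, Goberna, López and Son characterized, under two weak\*-closedness conditions, the inequalities $f(x)\ge\alpha$ that follow from an infinite convex system in a locally convex space, all functions being proper, lower semicontinuous and convex. We give a short proof that rests on the separation theorem alone. It uses no calculus of conjugates and no earlier Farkas lemma, and it needs only one closedness condition, implied by the original two. The feasible set is assumed to meet the domain of $f$. This hypothesis is known to be missing from the original statement, and our argument also determines what happens without it. The KKT, duality, saddle point and stability theorems follow in a few lines.

## 1. INTRODUCTION

Let $X$ be a real locally convex Hausdorff space, let $C\subset X$ be non-empty, closed and convex, and let $T$ be any index set. Given proper lower semicontinuous (l.s.c.) convex functions $f,f_t:X\to\mathbb R\cup\{+\infty\}$, $t\in T$, consider the problem

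$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C.$$

We write $A$ for the solution set of its constraint system

$$\sigma:=\{f_t(x)\le0,\ t\in T;\ x\in C\},\tag{1.1}$$

and $K$ for the characteristic cone of $\sigma$, defined in Section 3.

The main theorem of Dinh, Goberna, López and Son [3, Theorem 2] concerns the case where $K$ and $\operatorname{epi}f^*+\operatorname{cl}K$ are weak\*-closed. It states that $f\ge\alpha$ on $A$ if and only if $(0,-\alpha)\in\operatorname{epi}f^*+K$, and if and only if finitely many Lagrange multipliers certify the inequality. Dinh, Goberna and Volle [5] pointed out that [3] tacitly assumes $A\cap\operatorname{dom}f\ne\emptyset$. Without this assumption the statement is false (see Example 1). They also showed that closedness of $\operatorname{epi}f^*+K$ suffices [5, Corollary 4.2]. Our purpose is to give a simpler proof of the theorem in this corrected and stronger form.

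The proofs in [3] and [5] first establish $\operatorname{cl}K=\operatorname{epi}\delta_A^*$ and then bring in $f$ through the formula

$$\operatorname{epi}(g+h)^*=\operatorname{cl}(\operatorname{epi}g^*+\operatorname{epi}h^*).\tag{1.2}$$

In [3] the first step comes from the Farkas lemma of [2]. In [5] it comes from the formula for the conjugate of a supremum and another use of (1.2). Closest to our approach is [4, Lemma 5.2], where $f+\delta_A$ is recognized as the conjugate of a dual value function and a biconjugation theorem is applied. That lemma concerns the larger set $\bigcup_\lambda\operatorname{epi}(f+\sum_t\lambda_tf_t)^*$, whose closure must still be identified with that of $\operatorname{epi}f^*+K$. According to [5], a further proof appears in the book [1], which we have not consulted. Extensions to functions that are not l.s.c. are given in [8].

We regard $\operatorname{epi}f^*+K$ as a convex set of affine functions, whose supremum is $f+\delta_A$. If the constant $\alpha$ lies outside its closure, one separation gives an explicit feasible point at which $f<\alpha$. The sum and supremum formulas, the description of $\operatorname{cl}K$ and the dual value function are all dispensed with, and vertical hyperplanes need no separate treatment. The multipliers are read off by evaluating an identity between affine functions.

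The contribution is this shorter route. The statements are known, and the devices are classical. Describing a function by its affine minorants is the viewpoint of Minkowski duality [9]. Tilting a separating hyperplane is the usual device in proofs of the Fenchel–Moreau theorem (see [7, Chapter I]). Direct separation in $X^*\times\mathbb R$ is used for related statements in [5, Theorem 4.3] and [6, Lemma 5].

Section 2 fixes the notation and proves the one standard fact on convex functions that we need. Section 3 describes the set $\operatorname{epi}f^*+K$. Section 4 proves the Farkas lemma and settles the case $A\cap\operatorname{dom}f=\emptyset$. Sections 5 and 6 derive the optimality, duality and stability results.

## 2. PRELIMINARIES

The dual $X^*$ carries the weak\*-topology, and $X^*\times\mathbb R$ the product topology. We write $\operatorname{cl}D$ for the closure of a set $D$, and $\operatorname{cone}D$ for the set of finite non-negative combinations of its elements, including $0$. The indicator $\delta_D$ is $0$ on $D$ and $+\infty$ elsewhere. The set $\mathbb R_+^{(T)}$ consists of the families $\lambda=(\lambda_t)_{t\in T}$ of non-negative reals with finite support $\operatorname{supp}\lambda$. Sums weighted by $\lambda$ run over this support.

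The only result we quote is the separation theorem [10, Theorems 3.4(b) and 3.10]:

> *If $D$ is a non-empty convex subset of a real locally convex space and $y\notin\operatorname{cl}D$, then some continuous linear functional $\Lambda$ satisfies $\Lambda(d)\le\Lambda(y)-1$ for all $d\in D$. On $X^*\times\mathbb R$, every continuous linear functional has the form $(u,\beta)\mapsto u(x)-r\beta$ with $(x,r)\in X\times\mathbb R$.*

**Throughout, the pair $(u,\beta)\in X^*\times\mathbb R$ is identified with the affine function $\ell(x)=u(x)-\beta$.** The identification is linear, and $(0,-\alpha)$ is the constant function $\alpha$.

A *minorant* of $g$ will mean a continuous affine function $\ell\le g$. The conjugate $g^*(u):=\sup_x\{u(x)-g(x)\}$ satisfies $g^*(u)\le\beta$ exactly when $u-\beta\le g$. Hence its epigraph is

$$\operatorname{epi}g^*=\{\text{minorants of }g\}.\tag{2.1}$$

Nothing else about conjugates will be used. The next lemma is a textbook fact [7, Proposition I.3.1], which we prove for completeness.

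**Lemma 1.** *A proper l.s.c. convex function $g$ on $X$ is the pointwise supremum of its minorants.*

*Proof.* Let $z\in X$ and let $\gamma<g(z)$ be real. Separating $(z,\gamma)$ from $\operatorname{epi}g$ gives $u\in X^*$ and $r\in\mathbb R$ with

$$m(y):=u(y-z)+r\gamma+1\le r\eta,\qquad\forall(y,\eta)\in\operatorname{epi}g.$$

Since $\eta$ can be arbitrarily large, $r\ge0$. When $z\in\operatorname{dom}g$, the choice $y=z$ forces $r>0$, and then $m/r\le g$. As $\operatorname{dom}g\neq\emptyset$, this shows that $g$ has a minorant $\ell_0$.

For arbitrary $z$ and $s>0$, the function $\ell:=(\ell_0+sm)/(1+sr)$ is a minorant of $g$. Moreover $(1+sr)(\ell(z)-\gamma)=\ell_0(z)-\gamma+s$, which is positive for large $s$. $\square$

## 3. THE CHARACTERISTIC CONE

The *characteristic cone* of $\sigma$ and the set to be studied are

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\operatorname{epi}\delta_C^*\Big\},\qquad E:=\operatorname{epi}f^*+K.$$

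**Definition 1** ([3])**.** *The system $\sigma$ is Farkas–Minkowski (FM) when $K$ is weak\*-closed. Condition (CC) means that $\operatorname{epi}f^*+\operatorname{cl}K$ is weak\*-closed.*

Together, FM and (CC) imply that $E$ is weak\*-closed, and we use them only in this way.

The set $E$ is non-empty and convex. Each $\operatorname{epi}f_t^*$ is convex and $\operatorname{epi}\delta_C^*$ is a convex cone. So, by (2.1), $E$ consists of the affine functions

$$p+\sum_{t\in T}\lambda_tp_t+q,\tag{3.1}$$

where $\lambda\in\mathbb R_+^{(T)}$ and $p$, $p_t$, $q$ are minorants of $f$, $f_t$, $\delta_C$, respectively. In particular, subtracting a positive constant from a member of $E$ gives a member of $E$.

**Lemma 2.** *For every $z\in X$, $\ \sup_{\ell\in E}\ell(z)=f(z)+\delta_A(z)$.*

*Proof.* If $z\in A$, all members of $K$ are non-positive at $z$, and $0\in K$. If $z\notin A$, one of the functions $f_t$, $\delta_C$ is positive at $z$. By Lemma 1 so is one of its minorants, whose positive multiples all lie in $K$. Thus $\sup_{k\in K}k(z)=\delta_A(z)$. Add to this $\sup_{p\in\operatorname{epi}f^*}p(z)=f(z)$, which is Lemma 1. $\square$

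## 4. EXTENDED FARKAS LEMMA

An inequality is a *consequence* of $\sigma$ if it holds on $A$. We begin with the asymptotic statement ([3, Lemma 4], as corrected in [5, Corollary 4.1]), which needs no closedness condition.

**Lemma 3.** *Let $A\cap\operatorname{dom}f\neq\emptyset$ and $\alpha\in\mathbb R$. Then $f(x)\ge\alpha$ is a consequence of $\sigma$ if and only if $(0,-\alpha)\in\operatorname{cl}E$.*

*Proof.* For $z\in A$, the closed set $\{\ell\mid\ell(z)\le f(z)\}$ contains $E$ by Lemma 2. So if the constant $\alpha$ lies in $\operatorname{cl}E$, then $\alpha\le f(z)$.

Suppose now that $(0,-\alpha)\notin\operatorname{cl}E$. Separation gives $(x,r)\in X\times\mathbb R$ with

$$u(x)-r\beta-r\alpha\le-1,\qquad\forall(u,\beta)\in E.\tag{4.1}$$

Since $\beta$ can be increased at will, $r\ge0$. Take $a\in A\cap\operatorname{dom}f$ and a positive number $s>f(a)-\alpha$, and put

$$z:=\frac{a+sx}{1+sr}.$$

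Every $\ell=(u,\beta)\in E$ satisfies $\ell(a)\le f(a)$, and therefore

$$(1+sr)\big(\ell(z)-\alpha\big)=\ell(a)-\alpha+s\big(u(x)-r\beta-r\alpha\big)\le f(a)-\alpha-s.$$

The right-hand side is negative and does not depend on $\ell$. By Lemma 2, $f(z)+\delta_A(z)<\alpha$. That is, $z\in A$ and $f(z)<\alpha$. $\square$

**Theorem 1.** *Let $A\cap\operatorname{dom}f\ne\emptyset$, and let $E$ be weak\*-closed, as is the case when $\sigma$ is FM and (CC) holds. For each $\alpha\in\mathbb R$, the following are equivalent:*

- (i) *$f(x)\ge\alpha$ is a consequence of $\sigma$;*
- (ii) *$(0,-\alpha)\in\operatorname{epi}f^*+K$;*
- (iii) *for some $\lambda\in\mathbb R_+^{(T)}$,*
$$f(x)+\sum_{t\in T}\lambda_tf_t(x)\ge\alpha,\qquad\forall x\in C.$$

*Proof.* [(i) ⇒ (ii)] This is Lemma 3, since $\operatorname{cl}E=E$.

[(ii) ⇒ (iii)] Write the constant $\alpha$ in the form (3.1) and evaluate at $x\in C$:

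$$\alpha=p(x)+\sum_{t\in T}\lambda_tp_t(x)+q(x)\le f(x)+\sum_{t\in T}\lambda_tf_t(x).$$

[(iii) ⇒ (i)] On $A$ we have $\sum_t\lambda_tf_t\le0$. $\square$

This completes the proof of the main theorem. The following variant of [5, Example 3.1] shows that the hypothesis $A\cap\operatorname{dom}f\ne\emptyset$ cannot be dropped, even for a consistent FM system satisfying (CC).

**Example 1.** Let $X=C=\mathbb R^2$, $T=\{1\}$ and $f_1(x)=x_1$. Let $f(x)=-x_2$ if $x_1=1$, and $f(x)=+\infty$ otherwise. Then

$$K=\mathbb R_+\times\{0\}\times\mathbb R_+,\qquad \operatorname{epi}f^*=\{(u_1,-1,\beta)\mid\beta\ge u_1\},\qquad E=\mathbb R\times\{-1\}\times\mathbb R.$$

So $\sigma$ is FM and (CC) holds. Since $f=+\infty$ on $A=\{x\mid x_1\le0\}$, (i) is true for every $\alpha$. But (ii) is false, and so is (iii), because $f+\lambda_1f_1=\lambda_1-x_2$ on the line $x_1=1$.

The same separation decides all the remaining cases (compare [5, Theorems 4.3 and 4.4]).

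**Proposition 1.** *Let $E$ be weak\*-closed and $A\cap\operatorname{dom}f=\emptyset$. If $E$ contains a constant function, then (i), (ii) and (iii) hold for every $\alpha\in\mathbb R$. Otherwise, for every $\alpha$, (i) holds and (ii) fails.*

*Proof.* Statement (i) holds trivially, and (ii) fails if $E$ contains no constant. Suppose that $(0,-\gamma)\in E$ and $(0,-\alpha)\notin E$. Separation again gives (4.1) with $r\ge0$, and substituting $(0,-\gamma)$ shows that $r\ne0$. Dividing (4.1) by $r$ yields $\ell(x/r)\le\alpha-1/r$ for all $\ell\in E$. By Lemma 2, $x/r\in A\cap\operatorname{dom}f$, a contradiction. Hence (ii) holds, and (iii) follows as before. $\square$

Theorem 1 and Proposition 1 therefore establish [3, Theorem 2] in every instance in which it is true.

## 5. OPTIMALITY CONDITIONS

For $a\in\operatorname{dom}g$, the subdifferential $\partial g(a)$ is the set of linear parts of the minorants of $g$ that agree with $g$ at $a$. The normal cone to $C$ at $a\in C$ is $N_C(a):=\partial\delta_C(a)$. The next result contains [3, Theorem 3]. Its proof is that of [5, Proposition 5.3], expressed through minorants.

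**Theorem 2.** *Let $E$ be weak\*-closed and $a\in A\cap\operatorname{dom}f$. Then $a$ solves (P) if and only if there is $\lambda\in\mathbb R_+^{(T)}$, with $\partial f_t(a)\ne\emptyset$ for $t\in\operatorname{supp}\lambda$, such that*

$$0\in\partial f(a)+\sum_{t\in T}\lambda_t\partial f_t(a)+N_C(a)\quad\text{and}\quad\lambda_tf_t(a)=0,\ \forall t\in T.\tag{5.1}$$

*Proof.* If $a$ solves (P), Theorem 1 writes the constant $f(a)$ in the form (3.1). At the point $a$,

$$p(a)\le f(a),\qquad p_t(a)\le f_t(a)\le0\quad(t\in\operatorname{supp}\lambda),\qquad q(a)\le0.$$

Since (3.1) takes the value $f(a)$, all these inequalities are equalities. Thus $\lambda_tf_t(a)=0$, and the linear parts of $p$, $p_t$, $q$ belong to $\partial f(a)$, $\partial f_t(a)$, $N_C(a)$, respectively. The linear part of a constant is $0$, which gives (5.1).

Conversely, adding the subgradient inequalities supplied by (5.1) gives $f+\sum_t\lambda_tf_t\ge f(a)$ on $C$. Hence $f\ge f(a)$ on $A$. $\square$

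## 6. DUALITY AND STABILITY

For $x\in C$ and $\lambda\in\mathbb R_+^{(T)}$, let $L(x,\lambda):=f(x)+\sum_t\lambda_tf_t(x)$. The Lagrange dual of (P) is

$$\text{(D)}\qquad\text{Maximize }\inf_{x\in C}L(x,\lambda),\quad\lambda\in\mathbb R_+^{(T)}.$$

Since $L(\cdot,\lambda)\le f$ on $A$, the optimal values satisfy $v(D)\le v(P)$. For $w\in\mathbb R^T$, put

$$h(w):=\inf\{f(x)\mid x\in C,\ f_t(x)\le w_t\ \ \forall t\in T\}.$$

The usual arguments now give [3, Theorems 5–7].

**Theorem 3.** *Let $E$ be weak\*-closed.*

- (a) *If $v(P)$ is finite, then $v(D)=v(P)$, and (D) has a solution $\bar\lambda$ such that*
$$h(w)\ge h(0)-\sum_{t\in T}\bar\lambda_tw_t,\qquad\forall w\in\mathbb R^T.\tag{6.1}$$
- (b) *A point $a\in A\cap\operatorname{dom}f$ solves (P) if and only if there is $\bar\lambda\in\mathbb R_+^{(T)}$ with*
$$L(a,\lambda)\le L(a,\bar\lambda)\le L(x,\bar\lambda),\qquad\forall\lambda\in\mathbb R_+^{(T)},\ \forall x\in C.\tag{6.2}$$
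*Any such $\bar\lambda$ solves (D).*

*Proof.* (a) Finiteness of $v(P)$ implies $A\cap\operatorname{dom}f\neq\emptyset$. Theorem 1 gives $\bar\lambda$ with $L(\cdot,\bar\lambda)\ge v(P)$ on $C$, so $\bar\lambda$ solves (D) and $v(D)=v(P)$. If $x\in C$ and $f_t(x)\le w_t$ for all $t$, then

$$h(0)=v(P)\le L(x,\bar\lambda)\le f(x)+\sum_{t\in T}\bar\lambda_tw_t.$$

Taking the infimum over such $x$ gives (6.1).

(b) If $a$ solves (P), the multiplier from (a) satisfies $L(a,\lambda)\le f(a)\le L(x,\bar\lambda)$ for all $\lambda$ and all $x\in C$. The choice $(x,\lambda)=(a,\bar\lambda)$ gives $f(a)=L(a,\bar\lambda)$, and (6.2) follows. Conversely, (6.2) with $\lambda=0$ gives

$$f(a)\le\inf_{x\in C}L(x,\bar\lambda)\le v(D)\le v(P)\le f(a).$$

So $a$ solves (P) and $\bar\lambda$ solves (D). $\square$

When $v(P)$ is finite, (6.1) shows that $h$ is l.s.c. at $0$ for the product topology. It also shows that the directional derivative of $h$ at $0$ is bounded below by the continuous linear functional $w\mapsto-\sum_t\bar\lambda_tw_t$. These are the properties called inf-stability and inf-dif-stability in [3].
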